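# The Partially Inertial Customized Douglas–Rachford Splitting Method: A Counterexample and a Short Convergence Proof on the Corrected Parameter Range

Claude

*Autonomous unpublished manuscript*

**Abstract** Qu, He and Han proposed a partially inertial customized Douglas–Rachford splitting method for linearly constrained convex problems whose objective is a quadratic plus a nonsmooth term. We show that their convergence theorem is false as stated: for every choice of the inertial parameter $\tau\in(0,1)$ and the relaxation factor $\gamma$ that it allows, some instance has unbounded iterates. We give a short proof of a corrected theorem. If a primal–dual solution exists, the penalty parameter obeys the original bound, and subgradients are taken from the proximal step, then the method converges whenever $0<\gamma\le 2(1-\tau)^2/(1-\tau+2\tau^2)$. No larger $\gamma$ works for all instances. The proof rests on one monotonicity inequality and one identity for a sum of three squares.

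**Keywords** Douglas–Rachford splitting method · Inertial method · Structured optimization · Global convergence · Counterexample

## 1 Introduction

This paper concerns the convex program

$$
\min_{x,y}\ \{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}
$$

where $f(x)=\frac12\|Kx-d\|^2$, the function $g:\mathbb R^{n_2}\to\mathbb R$ is convex, and $\mathcal X\subseteq\mathbb R^{n_1}$ and $\mathcal Y\subseteq\mathbb R^{n_2}$ are nonempty closed convex sets. The constrained Lasso and constrained total-variation image restoration both have this form.

When the alternating direction method of multipliers is applied to (1.1), the sets $\mathcal X$ and $\mathcal Y$ remain inside its subproblems. The customized Douglas–Rachford splitting method (CDRSM) of Han et al. [8] uses unconstrained proximal steps and separate projections instead. Qu, He and Han [11] added an inertial step in $x$ and in the multiplier. Their main result [11, Theorem 1] asserts convergence to a primal–dual solution when $\tau\in(0,1)$, the penalty parameter $\beta>0$ satisfies $\beta\max\{\|A\|,\|B\|\}<\sqrt2$, and

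$$
\frac{2\tau^2+2}{2\tau^2+\tau+1}<\gamma<\frac{2\tau+2}{2\tau+1}.\tag{1.2}
$$

**That statement cannot be proved, because it fails for every pair $(\tau,\gamma)$ in (1.2).** We prove the same conclusion with (1.2) replaced by

$$
0<\gamma\le\gamma_\tau:=\frac{2(1-\tau)^2}{1-\tau+2\tau^2},\tag{1.3}
$$

keeping every $\tau$ and $\beta$ allowed in [11] (Theorem 1). Like the argument in [11], ours uses the existence of a primal–dual solution and takes the subgradients of $g$ from the proximal step. For every $\gamma>\gamma_\tau$ we construct a divergent instance (Theorem 2), and the whole interval (1.2) lies above $\gamma_\tau$. Thus (1.3) is exactly the range of positive $\gamma$ for which the theorem holds.

The bound $\gamma_\tau$ is well known for methods that extrapolate all variables. The condition $\gamma<\gamma_\tau$ extends the condition $\tau<1/3$ of Alvarez and Attouch [1]. Up to normalization, it appears for relaxed proximal methods [2, 4], separator-projection methods [3] and Krasnoselskii–Mann iterations [9, 10]. The proofs closest to ours are those of Alves et al. [2, 3] and of Maulén, Fierro and Peypouquet [10]. Like [11], they use a Lyapunov function that contains a negative squared distance. They then need an argument to bound this function from below, a summation argument to show that distances to solutions converge, and Opial's lemma. Our Lyapunov function is a sum of squares, which removes these three steps. The proof also covers partial inertia and the endpoint $\gamma=\gamma_\tau$, where the convergence theorems of [2, 3, 10] require strict inequality or a summability hypothesis.

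Several ingredients are borrowed. Lemma 1 is a condensed form of [11, Lemmas 5 and 6], which build on [8]. The vector $u^k$ in Lemma 2 is a standard change of variables for momentum methods (see, e.g., [7]), and a second-difference term is also retained in [10, Lemma 2]. Cortild and Peypouquet [6, Sect. 3.2] used plane rotations to test numerically the tightness of such bounds. Our counterexample realizes a relaxed rotation within the method of [11], including its adaptive step size.

Section 2 fixes notation and reformulates (1.1). Section 3 states the algorithm and proves convergence under (1.3). Section 4 gives the counterexample, and Sect. 5 concludes.

## 2 Preliminaries

Write $v=(x,y)$, $h(v)=f(x)+g(y)$, $\mathcal V=\mathcal X\times\mathcal Y$ and $C=[A\ \ B]$. We use three elementary facts of convex analysis [5].

1. The projection $P_{\mathcal V}$ is continuous. Moreover, $\hat v=P_{\mathcal V}[u]$ if and only if $\hat v\in\mathcal V$ and $\langle u-\hat v,\hat v-v'\rangle\ge0$ for all $v'\in\mathcal V$.
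2. If $\xi\in\partial h(v)$ and $\xi'\in\partial h(v')$, then $\langle\xi-\xi',v-v'\rangle\ge0$.
3. For $\beta>0$, every vector $t$ has a unique decomposition $t=v+\beta\xi$ with $\xi\in\partial h(v)$. Here $v=\operatorname{prox}_{\beta h}(t)$ is the minimizer of $h+\frac1{2\beta}\|\cdot-t\|^2$, and it depends continuously on $t$.

Let $\mathcal W^*$ be the solution set of the variational inequality [11, (2.4)]. Thus $w^*=(v^*,\lambda^*)\in\mathcal W^*$ means that, for some $\xi^*\in\partial h(v^*)$,

$$
v^*\in\mathcal V,\qquad Cv^*=b,\qquad \langle\xi^*-C^\top\lambda^*,\,v'-v^*\rangle\ge0\quad\forall v'\in\mathcal V.\tag{2.1}
$$

In that case $v^*$ solves (1.1). Convergence to a point of $\mathcal W^*$ obviously requires $\mathcal W^*\neq\emptyset$. In [11] this is inferred from the solvability of (1.1). That inference needs a constraint qualification in general, so we state $\mathcal W^*\ne\emptyset$ as a hypothesis.

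By fact 3, every $z=(t,\lambda)$ can be written uniquely as $z=(v+\beta\xi,\lambda)$ with $\xi\in\partial h(v)$. Define

$$
r=\beta(Cv-b),\qquad e=v-P_{\mathcal V}\big[v-\beta\big(\xi-C^\top(\lambda-r)\big)\big],\tag{2.2}
$$

and put $w(z)=(v,\lambda)$ and $R(z)=(e,r)$. Both maps are continuous. By fact 1, $R(z)=0$ holds exactly when $(v,\xi,\lambda)$ satisfies (2.1). Hence the set $\mathcal Z^*:=\{z\mid R(z)=0\}$ satisfies $w(\mathcal Z^*)=\mathcal W^*$.

## 3 The Algorithm and Its Convergence Analysis

We first write the method as a recursion in $z$, and then prove that this recursion converges.

### 3.1 Algorithm

The direction, step size and step of the method are

$$
D(z)=(e,\ r-\beta Ce),\qquad \alpha(z)=\frac{\langle R(z),D(z)\rangle}{\|D(z)\|^2},\qquad S(z)=\alpha(z)D(z).\tag{3.1}
$$

If $D(z)=0$, which is equivalent to $R(z)=0$, the value of $\alpha(z)$ is immaterial and we set it to $0$.

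---

**Algorithm 1** The partially inertial CDRSM of [11].

Choose $\tau\in(0,1)$, $\beta>0$, $\gamma>0$, a starting point $w^0=w^1=(x^1,y^1,\lambda^1)$, and $\zeta^0=\zeta^1\in\partial g(y^1)$. For $k=1,2,\dots$, set

$$
\begin{aligned}
(\tilde x^k,\tilde\lambda^k)&=(x^k,\lambda^k)+\tau(x^k-x^{k-1},\ \lambda^k-\lambda^{k-1}),\\
\tilde z^k&=\big(\tilde x^k+\beta\nabla f(\tilde x^k),\ y^k+\beta\zeta^k,\ \tilde\lambda^k\big),\\
(\omega_x^k,\omega_y^k,\lambda^{k+1})&=\tilde z^k-\gamma S(\tilde z^k),\\
x^{k+1}&=\operatorname{prox}_{\beta f}(\omega_x^k),\\
y^{k+1}&=\operatorname{prox}_{\beta g}(\omega_y^k),\qquad \zeta^{k+1}=(\omega_y^k-y^{k+1})/\beta .
\end{aligned}
$$

---

This is the scheme [11, (3.5)–(3.12)] in stacked form. At $\tilde z^k$, our $r$, $e$, $D$, $\langle R,D\rangle$ and $\|D\|^2$ are the quantities denoted there by $\tilde\lambda^k-\bar\lambda^k$, $(\mathscr E_x,\mathscr E_y)$, $\mathscr D$, $\varphi$ and $\psi$. The choice of $\zeta^{k+1}\in\partial g(y^{k+1})$ is stated in [11, Sect. 4.1] and is implicit in [11, (3.22)].

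Let $z^k=(x^k+\beta\nabla f(x^k),\,y^k+\beta\zeta^k,\,\lambda^k)$, so that $w^k=(x^k,y^k,\lambda^k)=w(z^k)$. The optimality conditions of the proximal steps give

$$
s^k:=z^{k+1}-\tilde z^k=-\gamma S(\tilde z^k).\tag{3.2}
$$

Regroup the blocks as $z=(p,q)$, where $p$ consists of the first and third blocks and $q$ is the second. Put $\delta^k=p^k-p^{k-1}$. Since $\nabla f$ is affine, $\tilde z^k=(\tilde p^k,q^k)$ and $s^k=(s_p^k,s_q^k)$ satisfy

$$
\tilde p^k=p^k+\tau\delta^k,\qquad s_p^k=\delta^{k+1}-\tau\delta^k,\qquad s_q^k=q^{k+1}-q^k.\tag{3.3}
$$

### 3.2 Convergence Analysis

We assume only $\beta\|C\|<2$. This follows from the condition on $\beta$ in [11], because $\|C\|^2\le\|A\|^2+\|B\|^2$.

**Lemma 1** *Suppose that $\kappa:=1-\beta\|C\|/2>0$. Then, for every $z$ and every $z^*\in\mathcal Z^*$,*

$$
\langle z-z^*,S(z)\rangle\ge\|S(z)\|^2\qquad\text{and}\qquad\|S(z)\|\ge\frac\kappa3\|R(z)\|.
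$$

*Proof* We omit the argument $z$ and may assume $D\ne0$. Write $z^*=(v^*+\beta\xi^*,\lambda^*)$. Fact 1, condition (2.1) at $v'=v-e\in\mathcal V$, and fact 2 give, respectively,

$$
\begin{aligned}
\langle e-\beta\xi+\beta C^\top(\lambda-r),\ v-e-v^*\rangle&\ge0,\\
\beta\langle\xi^*-C^\top\lambda^*,\ v-e-v^*\rangle&\ge0,\\
\beta\langle\xi-\xi^*,\ v-v^*\rangle&\ge0.
\end{aligned}
$$

Since $\beta C(v-v^*)=r$, their sum is

$$
0\le\langle v-v^*+\beta(\xi-\xi^*)-e,\ e\rangle+\langle\lambda-\lambda^*-r,\ r-\beta Ce\rangle=\langle z-z^*-R,\ D\rangle .
$$

Moreover,

$$
\langle R,D\rangle=\|e\|^2+\|r\|^2-\beta\langle r,Ce\rangle\ge\kappa\|R\|^2,\qquad \|D\|\le\|R\|+\beta\|Ce\|\le3\|R\|.
$$

Hence $\alpha>0$ and $\langle z-z^*,S\rangle\ge\alpha\langle R,D\rangle=\|S\|^2$. Also $\|S\|=\langle R,D\rangle/\|D\|\ge\kappa\|R\|/3$. □

For a point $z^*=(p^*,q^*)$, define

$$
u^k=(1-\tau)(p^k-p^*)+\tau\delta^k,\qquad
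E_k=\frac{\|u^k\|^2+\tau^2\|\delta^k\|^2}{1-\tau}+\|q^k-q^*\|^2.\tag{3.4}
$$

Thus $E_k$ is a positive definite quadratic form in $(z^k-z^*,\delta^k)$. The next identity uses only (3.3).

**Lemma 2** *With $\sigma=\tau^2(1+\tau)/(1-\tau)^2$, we have for all $k\ge1$*

$$
E_{k+1}-E_k=2\langle\tilde z^k-z^*,s^k\rangle+\frac2{\gamma_\tau}\|s_p^k\|^2+\|s_q^k\|^2-\sigma\|\delta^{k+1}-\delta^k\|^2.
$$

*Proof* By (3.3), $u^{k+1}=u^k+s_p^k$ and $u^k=(1-\tau)(\tilde p^k-p^*)+\tau^2\delta^k$. Therefore

$$
\|u^{k+1}\|^2-\|u^k\|^2=2(1-\tau)\langle\tilde p^k-p^*,s_p^k\rangle+2\tau^2\langle\delta^k,s_p^k\rangle+\|s_p^k\|^2.
$$

We also have

$$
\|\delta^{k+1}\|^2-\|\delta^k\|^2+2\langle\delta^k,s_p^k\rangle=\frac{2\|s_p^k\|^2-(1+\tau)\|\delta^{k+1}-\delta^k\|^2}{1-\tau},
$$

since both sides expand to $\|\delta^{k+1}\|^2+2\langle\delta^k,\delta^{k+1}\rangle-(1+2\tau)\|\delta^k\|^2$. Add $\tau^2$ times the second identity to the first, and divide by $1-\tau$. The terms $\langle\delta^k,s_p^k\rangle$ cancel, and $\|s_p^k\|^2$ has the coefficient $(1-\tau+2\tau^2)/(1-\tau)^2=2/\gamma_\tau$. It remains to add

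$$
\|q^{k+1}-q^*\|^2-\|q^k-q^*\|^2=2\langle q^k-q^*,s_q^k\rangle+\|s_q^k\|^2.\qquad\square
$$

**Theorem 1** *Suppose that $\mathcal W^*\neq\emptyset$, $\tau\in(0,1)$, $\beta>0$, $\beta\|C\|<2$ and $0<\gamma\le\gamma_\tau$. Then, from any starting point, the iterates $w^k$ of Algorithm 1 converge to a point of $\mathcal W^*$.*

*Proof* Let $z^*\in\mathcal Z^*$. By (3.2) and Lemma 1, $\langle\tilde z^k-z^*,s^k\rangle\le-\|s^k\|^2/\gamma$. Since $\gamma\le\gamma_\tau$, Lemma 2 gives

$$
E_{k+1}\le E_k-\sigma\|\delta^{k+1}-\delta^k\|^2-\Big(\frac2\gamma-1\Big)\|s_q^k\|^2.\tag{3.5}
$$

Here $\sigma>0$ and $\gamma\le\gamma_\tau<2$. Hence $E_k$ is nonincreasing, $\{z^k\}$ is bounded, $\delta^{k+1}-\delta^k\to0$ and $s_q^k\to0$.

For each fixed $N$, it follows that $p^{k+N}-p^k=N\delta^k+o(1)$ as $k\to\infty$. Thus $\limsup_k\|\delta^k\|\le\frac2N\sup_j\|p^j\|$. Since $N$ is arbitrary, $\delta^k\to0$. Now (3.3) gives $\tilde z^k-z^k\to0$ and $s^k\to0$, so $R(\tilde z^k)\to0$ by (3.2) and Lemma 1.

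Let $z^\infty$ be a cluster point of $\{z^k\}$. By continuity $R(z^\infty)=0$, so we may take $z^*=z^\infty$ above. Then $E_k$ tends to zero along a subsequence, and by monotonicity along the whole sequence. Therefore $z^k\to z^\infty$, and $w^k=w(z^k)\to w(z^\infty)\in\mathcal W^*$. □

## 4 A Counterexample

In this section we show that (1.3) cannot be enlarged, and then apply this to the range (1.2).

### 4.1 Divergence Above the Threshold

**Theorem 2** *Let $\tau\in(0,1)$, $\beta>0$ and $\gamma>\gamma_\tau$. There is an instance of (1.1), with $\mathcal X$ and $\mathcal Y$ the whole spaces, $g$ smooth, $\mathcal W^*=\{0\}$ and $0<\beta\max\{\|A\|,\|B\|\}<1$, on which the iterates of Algorithm 1 are unbounded for some starting point $w^0=w^1$.*

*Proof* For $\varepsilon\in(0,1)$, take

$$
\mathcal X=\mathbb R^2,\quad\mathcal Y=\mathbb R,\quad K=0,\quad d=0,\quad g(y)=\tfrac12y^2,\quad A=\frac\varepsilon\beta I_2,\quad B=0,\quad b=0.
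$$

By (2.1), $\mathcal W^*=\{0\}$. Since $g$ is smooth, no choice of subgradient is involved.

Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,x'\rangle=\operatorname{Re}(\bar xx')$. Put

$$
\theta=\sqrt{1-\varepsilon^2},\qquad\nu=\varepsilon(\varepsilon+i\theta),\qquad L=\{(x,0,-i\theta x)\mid x\in\mathbb C\}.
$$

For $z=(x,0,\lambda)\in L$ we have $w(z)=z$. Formula (2.2) gives $r=\varepsilon x$ and $e=(e_x,0)$, where

$$
e_x=-\varepsilon(\lambda-\varepsilon x)=\nu x,\qquad r-\beta Ce=\varepsilon(1-\nu)x=\varepsilon(\theta^2-i\varepsilon\theta)x=\nu\lambda .
$$

Thus $D(z)=\nu z$ and

$$
\langle R(z),D(z)\rangle=\varepsilon^2(1+\theta^2)|x|^2=\|D(z)\|^2 .
$$

So the adaptive step size equals $1$ on $L\setminus\{0\}$, and $S(z)=\nu z$ on $L$.

Start from $w^0=w^1=(1,0,-i\theta)$. The iterates stay in $L$ and satisfy

$$
x^{k+1}=(1-\gamma\nu)\big((1+\tau)x^k-\tau x^{k-1}\big),\qquad x^0=x^1=1.
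$$

Let $\chi$ and $\chi'$ be the roots of

$$
\chi^2=(1-\gamma\nu)\big((1+\tau)\chi-\tau\big).\tag{4.1}
$$

The recursion then gives

$$
x^{k+1}-\chi'x^k=\chi^k(1-\chi').\tag{4.2}
$$

At $\varepsilon=0$ the roots are $\chi=1$ and $\chi'=\tau$. They are simple, so both depend analytically on $\varepsilon$ near $0$. Write $\chi=1+\eta$, where $\eta=O(\varepsilon)$. Equation (4.1) becomes

$$
-\gamma\nu=(1-\tau)\eta+\frac{\tau^2\eta^2}{1+(1+\tau)\eta}.
$$

Put $a=\gamma/(1-\tau)$. Since $\nu=i\varepsilon+\varepsilon^2+O(\varepsilon^3)$, comparing coefficients yields

$$
\eta=-ia\varepsilon+\Big(\frac{\tau^2a^2}{1-\tau}-a\Big)\varepsilon^2+O(\varepsilon^3).
$$

Consequently,

$$
|\chi|^2=1+\Big(a^2+\frac{2\tau^2a^2}{1-\tau}-2a\Big)\varepsilon^2+O(\varepsilon^3)
=1+2a\Big(\frac\gamma{\gamma_\tau}-1\Big)\varepsilon^2+O(\varepsilon^3).
$$

For small $\varepsilon>0$ we therefore have $|\chi|>1$ and $\chi'\ne1$. By (4.2), $\{x^k\}$ is unbounded. □

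### 4.2 The Published Parameter Range

**Corollary 1** *For every $\tau\in(0,1)$ and every $\gamma$ satisfying (1.2), the conclusion of [11, Theorem 1] fails for some instance and starting point that satisfy all of its hypotheses.*

*Proof* The lower endpoint of (1.2) exceeds $\gamma_\tau$, because

$$
\frac{2\tau^2+2}{2\tau^2+\tau+1}-\gamma_\tau=\frac{4\tau^2(1+\tau)}{(2\tau^2+\tau+1)(2\tau^2-\tau+1)}>0.
$$

Hence Theorem 2 applies. □

For example, $\tau=1/2$ and $\gamma=4/3$ satisfy (1.2). With $\beta=1$ and $\varepsilon=1/\sqrt2$ we get $1-\gamma\nu=(1-2i)/3$. The roots of (4.1) then have moduli approximately $1.11$ and $0.33$, so the iterates grow geometrically.

*Remark 1* The error in [11] is one of sign. Inequality (3.30) there requires a parameter $\rho>0$. The value chosen afterwards equals

$$
\rho=\frac{2\tau^2+2-\gamma(2\tau^2+\tau+1)}{2(2-\gamma)\tau},
$$

which is negative throughout (1.2), however small $\tau$ is. Corollary 1 concerns the general guarantee only. It does not contradict the convergence observed on the test problems of [11].

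## 5 Conclusion

The convergence theorem of [11] fails on its stated range (1.2). For fixed $\tau\in(0,1)$ and $\beta,\gamma>0$, Algorithm 1 converges to a primal–dual solution from every starting point, on every instance with $\mathcal W^*\ne\emptyset$ and $\beta\max\{\|A\|,\|B\|\}<\sqrt2$, if and only if $\gamma\le\gamma_\tau$. Sufficiency follows from the decrease of the sum of squares (3.4), and necessity from an explicit linear example. A guarantee for larger relaxation factors would require further assumptions on the problem or a change to the method.
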